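\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\DeclareMathOperator{\BS}{BS}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ran}{ran}
\def\E{\mathbb{E}}\def\Pb{\mathbb{P}}\def\R{\mathbb{R}}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\C{\mathbf{C}}\def\D{\mathbf{D}}
\def\F{\mathbf{F}}\def\I{\mathbf{I}}\def\bL{\mathbf{L}}\def\bP{\mathbf{P}}
\def\bS{\mathbf{S}}\def\V{\mathbf{V}}\def\W{\mathbf{W}}\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}\def\one{\mathbf{1}}
\def\bG{\bm{\Gamma}}\def\bLam{\bm{\Lambda}}\def\bPsi{\bm{\Psi}}
\def\bDel{\bm{\Delta}}\def\bPi{\bm{\Pi}}
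\def\eps{\varepsilon}
\def\hs#1{\|#1\|_{\mathrm{HS}}}
\def\ind#1{\mathrm{I}(#1)}

\title{\bf Asymptotic equispectrality of sample correlation and covariance matrices of factor models in arbitrary dimension\\ -- application to the broken-stick rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $T$ observations of $N$ variables from a factor model with $K$ factors. If $K$ is fixed and $N/T$ has a positive limit, then under a fourth-moment type condition every eigenvalue of the sample correlation matrix is asymptotically equal, in ratio, to the corresponding eigenvalue of the sample covariance matrix of the unit-variance data \citep{AT}. We prove that this equispectrality needs \emph{no restriction} on $N$, on $K$, or on the coefficient matrices. As $T\to\infty$: (1) it holds in probability for all models if and only if the factors and the noises have tails $o(x^{-4})$; (2) it holds almost surely for all models if and only if they have finite sixth moments; (3) for sub-Gaussian entries the relative error is $O(\sqrt{\log T/T})$ in every dimension, and this order is optimal. For $N\asymp T^\beta$, the exact condition on the noise for almost sure equispectrality is a finite moment of order $2+2\min(\beta,2)$. The sample variances are not uniformly consistent in this generality, and the proof relies on leverage scores instead. As an application, we locate all nonzero eigenvalues of a constant length factor loading model when $N/T\to\infty$, and we show that the broken-stick rule breaks down when $N$ is of order $T\log T$.
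\end{abstract}

\section{Introduction}

Principal component analysis is usually run on standardized variables, that is, on the sample correlation matrix $\C$. Random matrix theory, however, knows much more about the sample covariance matrix $\bS$. It is therefore useful to have a comparison theorem that carries results on the eigenvalues of $\bS$ over to $\C$. Let $N$ be the dimension and $T$ the sample size.

We first recall the comparison theorems available for $N=O(T)$. \citet{Jiang} treated i.i.d.\ entries with a finite fourth moment. \citet{EK} allowed linear dependence with a bounded population correlation matrix, under a slightly stronger moment condition. \citet{Heiny} reduced that condition to the fourth moment and included the case $N/T\to0$.

Factor models have unbounded population correlation matrices. For these, \citet[Theorem~2.4]{AT} proved a multiplicative comparison. They assume that the number of factors is fixed, that $N/T\to c\in(0,\infty)$, and that the noise has a finite fourth moment, with an additional logarithmic factor unless the noise coefficient matrix is diagonal. They conclude that the eigenvalues of $\C$ and those of the sample covariance matrix of the unit-variance data are asymptotically equal in ratio, uniformly and almost surely. \citet{Li} proved uniform consistency of the sample variances for an unbounded population spectrum under the fourth moment alone, again for $N=O(T)$. For i.i.d.\ entries with an infinite fourth moment, the extreme eigenvalues of $\C$ follow a different mechanism, described by \citet{LLLXZ}.

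All these comparison theorems rest on the same step: each of the $N$ sample variances is close to the population variance. This step fails when $N$ is much larger than $T$, as is typical in genomics. For $N\asymp T^\beta$ independent variables, its almost sure form is equivalent to a finite moment of order $2+2\beta$ \citep[Lemma~2]{BY}. For Student entries with five degrees of freedom it fails in probability once $N\ge T^{3/2}$. For any unbounded distribution, the normal included, it fails if $N$ grows fast enough. \citet{JZL} study a renormalized sample correlation matrix for $N/T\to\infty$, and they note that the usual norm comparison with $\bS$ is ineffective there.

Our main result, Theorem~\ref{thm:main}, is that the comparison of eigenvalues survives this failure. In the model
\[
\X=\bm\mu\one^\top+\bL\F+\bLam\bPsi
\]
we allow any dimension, any number of factors, and any $\bL$ and $\bLam$. The required moment order $2+2\beta$ stops growing with the dimension. It saturates at $4$ for convergence in probability and at $6$ for almost sure convergence. Theorem~\ref{thm:sharp} shows that these conditions are also necessary. The theorem of Akama and Tian is contained in the case of $\beta=1$ and boundedly many factors.

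The reason for the saturation is as follows. A wrong sample variance perturbs the spectrum only in proportion to the \emph{leverage} of its variable, and the $N$ leverages sum to at most $T$. So a sum over $T$ units of leverage can replace a union bound over $N$ variables. There are two obstacles. The leverages depend on the same data as the sample variances, and in very high dimension some sample variances may be arbitrarily close to zero. We remove the first obstacle by dominating the leverages with deterministic weights, which resemble the ridge leverage scores of \citet{CMM}. We remove the second by a least singular value estimate that does not depend on the number of underlying independent variables. Its proof adapts the scheme of \citet{RV08}.

We then return to the constant length factor loading model and the broken-stick rule studied in \citet{AT}, and determine their behavior for $N/T\to\infty$.

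Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:BS} treats the broken-stick rule, and Section~\ref{sec:concl} concludes. The theorems are proved in Appendix~\ref{sec:proofs}, using the random matrix estimates of Appendix~\ref{sec:lemmas}.

\section{Models and theoretical results}\label{sec:model}

All limits are taken as $T\to\infty$. The integers $N=N_T\ge1$ and $K=K_T\ge0$, and all deterministic matrices, may depend on $T$ in any way. We write $\lambda_i(\cdot)$ and $s_i(\cdot)$ for the $i$th largest eigenvalue and singular value, and $a\wedge b=\min(a,b)$.

\begin{definition}[Factor model]
Let $\{f_{kt}\}_{k,t\ge1}$ and $\{\psi_{it}\}_{i,t\ge1}$ be independent arrays of i.i.d.\ copies of real random variables $f$ and $\psi$, each with mean $0$ and variance $1$. Let $\F\in\R^{K\times T}$ and $\bPsi\in\R^{N\times T}$ be their top-left corners. A \emph{factor model} is a random matrix
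\[
\X=\bm\mu\one^\top+\bL\F+\bLam\bPsi=\bm\mu\one^\top+\bG\Z,\qquad
\bG=\begin{bmatrix}\bL&\bLam\end{bmatrix},\quad
\Z=\begin{bmatrix}\F\\ \bPsi\end{bmatrix},
\]
where $\bm\mu\in\R^N$, $\bL\in\R^{N\times K}$ and $\bLam\in\R^{N\times N}$ are deterministic.
\end{definition}

Let $\bDel=\diag(\bG\bG^\top)$ be the diagonal matrix of population variances. The data-centered and the theoretically centered sample covariance matrices are
\[
\bS=\frac{1}{T-1}\X\Bigl(\I-\frac{\one\one^\top}{T}\Bigr)\X^\top,\qquad
\tilde\bS=\frac1T\bG\Z\Z^\top\bG^\top .
\]
The sample correlation matrix is $\C=\D^{-1/2}\bS\D^{-1/2}$ with $\D=\diag(\bS)$, and $\tilde\C$ is obtained from $\tilde\bS$ in the same way. For discrete data of very high dimension, a sample variance may vanish. In that case the corresponding entries of $\D^{-1/2}$ and $\D^{-1}$ are defined to be $0$.

The \emph{relative spectral error} $\delta_T$ is the least $\delta\ge0$ such that
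\[
\bigl|\lambda_i(\C)-\lambda_i(\bDel^{-1/2}\bS\bDel^{-1/2})\bigr|
\le\delta\,\lambda_i(\bDel^{-1/2}\bS\bDel^{-1/2})\qquad(1\le i\le N).
\]
Define $\tilde\delta_T$ likewise from $\tilde\C$ and $\tilde\bS$. Asymptotic equispectrality means that these errors tend to $0$. It covers the divergent, the bounded and the vanishing eigenvalues at once.

We use the following assumptions.
\begin{enumerate}[label={\bf A\arabic*},leftmargin=*]
\item\label{A1} No row of $\bG$ is zero.
\item\label{A2} $N=O(T^\beta)$ and $K=O(T^\kappa)$ for some $\beta,\kappa\in[0,\infty]$. The exponent $\infty$ means that there is no restriction at all.
\end{enumerate}
Assumption \ref{A1} only says that the population correlations are defined, and \ref{A2} always holds with $\beta=\kappa=\infty$.

\begin{thm}\label{thm:main}
For a factor model satisfying \ref{A1} and \ref{A2}, the following hold.
\begin{enumerate}[label=\rm(\roman*)]
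\item If, as $x\to\infty$,
\[
x^{2+2(\kappa\wedge1)}\,\Pb(|f|>x)\to0\quad\text{and}\quad x^{2+2(\beta\wedge1)}\,\Pb(|\psi|>x)\to0,
\]
then $\delta_T\to0$ in probability.
\item If $\E|f|^{2+2(\kappa\wedge2)}<\infty$ and $\E|\psi|^{2+2(\beta\wedge2)}<\infty$, then $\delta_T\to0$ almost surely.
\item If $f$ and $\psi$ are sub-Gaussian, then $\limsup\delta_T\sqrt{T/\log T}\le C$ almost surely, where $C$ depends only on the laws of $f$ and $\psi$.
\end{enumerate}
The same assertions hold for $\tilde\delta_T$.
\end{thm}

For $\kappa=0$ and $\beta=1$, part (ii) gives \citet[Theorem~2.4]{AT} without the logarithmic moment and without diagonality of $\bLam$. As in that theorem, a bounded number of factors need only have finite variance. For $\beta=\kappa=\infty$, part (i) applies to every sequence of models. Hence finite fourth moments imply
\[
\sup_{N,\,K,\,\bG}\Pb(\delta_T>\eps)\to0\qquad(\eps>0).
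\]
In (iii), a bound through the sample variances would give $\sqrt{\log N/T}$, which is of no use once $\log N$ is comparable to $T$.

None of the three parts can be improved for the class of all factor models.

\begin{thm}\label{thm:sharp}
Let $0<\beta<\infty$, and let $(N_T)$ and $(K_T)$ be any sequences with $\liminf N/T^\beta>0$. In each case below there is a sequence of models satisfying \ref{A1}, with $\bL=\mathbf0$, that has the stated property.
\begin{enumerate}[label=\rm(\roman*)]
\item If $x^{2+2(\beta\wedge1)}\Pb(|\psi|>x)\not\to0$, then $\delta_T$ does not tend to $0$ in probability.
\item If $\E|\psi|^{2+2(\beta\wedge2)}=\infty$, then $\limsup\delta_T\ge1/2$ almost surely.
\item If $\psi$ is normal, then $\liminf\delta_T\sqrt{T/\log T}>0$ almost surely.
\end{enumerate}
If $0<\kappa<\infty$ and $\liminf(K\wedge N)/T^\kappa>0$, the same holds with $(f,\kappa)$ in place of $(\psi,\beta)$ and with $\bLam=\mathbf0$ in place of $\bL=\mathbf0$. All assertions also hold for $\tilde\delta_T$.
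\end{thm}

\paragraph{Model example: constant length factor loading model.}

\begin{definition}[\citealp{AT}]
A \emph{constant length factor loading model} (CLFM) is a factor model in which $K$ is fixed, $\bLam=\sigma\I$, and each row of $\bL$ has Euclidean norm $L$. Here $\sigma>0$ and $L\ge0$ are constants. We put $\rho=L^2/(L^2+\sigma^2)$.
\end{definition}

For $N/T\to c\in(0,\infty)$, \citet[Theorem~2.6]{AT} locate the $\rank\bL+1$ largest eigenvalues of $\C$. For $N/T\to\infty$ we can locate all the nonzero ones, with no assumption on the strength of the factors. We set $s_k(\bL)=0$ for $k>\rank\bL$.

\begin{thm}\label{thm:CLFM}
Let a CLFM satisfy \ref{A2}, $N/T\to\infty$ and $\E\psi^4<\infty$. Then
\[
\max_{1\le k\le T-1}\left|\frac{(L^2+\sigma^2)\,\lambda_k(\C)}{s_k(\bL)^2+\sigma^2N/T}-1\right|\to0
\]
in probability. The convergence is almost sure if $\E|\psi|^{2+2(\beta\wedge2)}<\infty$. The same holds for $\tilde\C$, with $1\le k\le T$.
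\end{thm}

An upward shift of order $N/T$ is familiar for spiked sample \emph{covariance} matrices \citep{YA,WF}. Theorem~\ref{thm:main} is what transfers it to $\C$ in every dimension.

\section{Broken-stick rule for very wide data}\label{sec:BS}

The broken-stick rule \citep{Frontier,Jackson} retains
\[
\BS(\C)=\min\Bigl\{k:\ \lambda_k(\C)\le\sum_{j=k}^N\frac1j\Bigr\}-1
\]
components. For a CLFM with $N/T\to c\in(0,\infty)$, \citet[Theorem~2.7]{AT} show that it recovers $r=\rank\bL$ if $\liminf s_r(\bL)^2/\log N>L^2+\sigma^2$. The next theorem determines how far the dimension can grow before this consistency is lost.

\begin{thm}\label{thm:BS}
Under the assumptions of Theorem~\ref{thm:CLFM}, let $r=\rank\bL$ be constant, and suppose that
\[
\frac{(1-\rho)N}{T\log N}\to\vartheta\in[0,\infty].
\]
\begin{enumerate}[label=\rm(\roman*)]
\item Let $\vartheta<1$. If $r=0$, or if $\liminf s_r(\bL)^2/\log N>(1-\vartheta)(L^2+\sigma^2)$, then $\BS(\C)=r$ with probability tending to $1$.
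\item Let $\vartheta>1$. Then $\BS(\C)=T-1$ with probability tending to $1$.
\end{enumerate}
If $\E|\psi|^{2+2(\beta\wedge2)}<\infty$, these equalities hold almost surely for all large $T$.
\end{thm}

Thus the critical dimension is $N\sim T\log T/(1-\rho)$. Above it the rule keeps every nontrivial component, however strong the factors are.

\section{Conclusion}\label{sec:concl}

Asymptotic equispectrality of factor models requires a large sample and nothing of the dimension. Tails $o(x^{-4})$ are the exact condition for it in probability, and a sixth moment is the exact condition for it almost surely. Under these conditions, any first-order result on the eigenvalues of $\bDel^{-1/2}\bS\bDel^{-1/2}$ is also a result on $\C$. Theorems~\ref{thm:CLFM} and~\ref{thm:BS} are one instance. The necessity statements concern the class of all coefficient matrices, so an individual model may need less. We have not studied serially dependent observations.

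\appendix

\section{Proofs of theorems}\label{sec:proofs}

We write $|\cdot|$, $\|\cdot\|$ and $\hs{\cdot}$ for the Euclidean, spectral and Hilbert--Schmidt norms. The indicator of an event $A$ is $\ind{A}$, and $\E[\xi;A]=\E[\xi\,\ind{A}]$. The sample size $T$ is always large. Unless we say otherwise, the meaning of ``large'' and the positive constants $c,C$ depend only on the laws of $f$ and $\psi$. In particular they do not depend on $N$, $K$ or $\bG$.

Shifting and rescaling the variables does not change $\delta_T$ or $\tilde\delta_T$. So in proving Theorems~\ref{thm:main} and~\ref{thm:sharp} we take $\bm\mu=\mathbf0$ and let the rows $\gamma^i$ of $\bG$ be unit vectors. We also append to $\Z$ a block of $T$ rows of independent Rademacher variables, and to $\bG$ a block of $T$ zero columns. This leaves $\X$ unchanged, and $\Z$ now has $M\ge T$ rows. Its columns are denoted by $z_1,\dots,z_T$.

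To treat both centerings together, let $(\bPi,n)$ be either $(\I-\one\one^\top/T,\ T-1)$ or $(\I,\ T)$. Thus $\bPi$ is an orthogonal projection of rank $n$. Put
\[
\Y=n^{-1/2}\Z\bPi,\qquad \W=\bG\Y,\qquad d(\gamma)=|\gamma\Y|^2,\qquad d_i=d(\gamma^i),
\]
where $\gamma\in\R^M$ is a row vector. Dropping the tildes, we have $\bS=\W\W^\top$ and $\D=\diag(d_1,\dots,d_N)$ in both cases.

We shall use the following splitting. Given $\eta\in(0,1/4]$, choose $H\ge1$ with $\E[f^2;|f|>H]\le\eta^2$ and $\E[\psi^2;|\psi|>H]\le\eta^2$. Replace each entry $z$ of $\F$ and $\bPsi$ by $z\,\ind{|z|>H}-\E[z;|z|>H]$, and call the results $\F'$ and $\bPsi'$. Then
\begin{equation}\label{eq:split}
\Z=\Z^0+\begin{bmatrix}\F'\\ \bPsi'\\ \mathbf0\end{bmatrix}.
\end{equation}
The entries of $\F'$ and $\bPsi'$ are centered, with variances at most $\eta^2$. The entries of $\Z^0$ are independent, centered and bounded by $2H$, with standard deviations in $[1-\eta,1]$.

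\subsection{Proof of Theorem~\ref{thm:main}}

Let $\bP$ be the orthogonal projection of $\R^N$ onto the column space of $\W$, and put
\[
\chi_T=\|\bP(\D^{-1}-\I)\bP\|.
\]
In the positive semidefinite order,
\[
(1-\chi_T)\W^\top\W\preceq\W^\top\D^{-1}\W\preceq(1+\chi_T)\W^\top\W .
\]
The matrices $\W^\top\D^{-1}\W$ and $\W^\top\W$ have the same nonzero eigenvalues as $\C$ and $\bS$, respectively. By the min-max theorem, $\delta_T\le\chi_T$.

For $\eps\in(0,1/2]$ and an event $\Omega$, define
\[
p(\eps,\Omega)=\sup_{|\gamma|=1}\E\bigl[1+d(\gamma);\ \{|d(\gamma)-1|>\eps\}\cap\Omega\bigr].
\]
This quantity concerns a single variable. The next lemma multiplies it by $T$ rather than by $N$.

\begin{lem}[Key]\label{lem:key}
For every $\eps\in(0,1/2]$ and every event $\Omega$,
\[
\Pb(\{\chi_T>4\eps\}\cap\Omega)\le\frac{C}{\eps}\bigl(T\,p(\eps,\Omega)+e^{-cT}\bigr)+\frac{2}{T^2}.
\]
\end{lem}

\begin{proof}
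Write $p=p(\eps,\Omega)$. The leverage of the $i$th variable is
\[
h_i=\bP_{ii}=\max\{(\W u)_i^2:\ u\in\ran\bPi,\ |\W u|\le1\}.
\]
Let $c_0\in(0,1/2]$ be the constant of Corollary~\ref{cor:lower}. If $|d_i-1|\le\eps$, then $|d_i^{-1}-1|\le2\eps$. If $d_i\ge c_0$ or $d_i=0$, then $|(\D^{-1})_{ii}-1|\le1/c_0$. Since $\|\bP e_ie_i^\top\bP\|=h_i$, we obtain
\begin{equation}\label{eq:chi}
\chi_T\le2\eps+\Sigma_1+\Sigma_2,\qquad
\Sigma_1=\frac1{c_0}\sum_{i:\,|d_i-1|>\eps}h_i,\qquad
\Sigma_2=\sum_{i:\,0<d_i<c_0}\frac{h_i}{d_i}.
\end{equation}

\emph{Step 1: a good event.}
Let $\B\ne\mathbf0$ be a deterministic matrix with $M$ columns. Then $\hs{\B\Y}^2/\hs{\B}^2$ is a convex combination of values $d(\gamma)$ with $|\gamma|=1$. From $d\le2+d\,\ind{d>2}$ and Markov's inequality,
\begin{equation}\label{eq:HS}
\Pb\bigl(\{\hs{\B\Y}^2>4\hs{\B}^2\}\cap\Omega\bigr)\le p.
\end{equation}

Take a singular value decomposition $\bG=\sum_{j\le\rank\bG}s_ju_jv_j^\top$. Set $s_j=0$ for $j>\rank\bG$, and extend the $v_j$ to an orthonormal basis of $\R^M$. Put
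\[
\tau_k=\sum_{j>k}s_j^2,\qquad \V=[v_1\ \cdots\ v_n],\qquad m=\lceil C_0T\rceil,
\]
with $C_0\ge1$ from Lemma~\ref{lem:tall}. For a suitable constant $C$, let $\mathcal G$ be the part of $\Omega$ on which
\begin{align}
\tau_m|u|^2&\le CT\,|\W u|^2\quad\text{for all }u\in\ran\bPi,\label{eq:G1}\\
s_n(\V^\top\Y)&\ge T^{-9}.\label{eq:G2}
\end{align}
Condition \eqref{eq:G1} is trivial if $\tau_m=0$. If $\tau_m>0$, let $\B=\sum_j(s_j\wedge s_m)u_jv_j^\top$. Then $\|\B\|=s_m$, $\hs{\B}^2=ms_m^2+\tau_m$, and $|\W u|^2\ge|\B\Z u|^2/n$ for $u\in\ran\bPi$. So Lemma~\ref{lem:tall} applies to \eqref{eq:G1}, and Lemma~\ref{lem:square} applies to \eqref{eq:G2}. Using \eqref{eq:HS} for $\B$ and for $\V^\top$, we get
\begin{equation}\label{eq:Gprob}
\Pb(\Omega\setminus\mathcal G)\le2p+e^{-T}+T^{-2}.
\end{equation}

Let $\gamma^i_k$ be the $i$th row of $\sum_{j>k}s_ju_jv_j^\top$. As $\sum_i|\gamma^i_k|^2=\tau_k$, we may write
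\[
\gamma^i_k=(\tau_ka_{ik})^{1/2}\,\omega_{ik},\qquad|\omega_{ik}|=1,\qquad a_{ik}\ge0,\qquad\sum_ia_{ik}\le1 .
\]
The numbers $a_{ik}$ and the vectors $\omega_{ik}$ are deterministic.

\emph{Step 2: the sum $\Sigma_1$.}
Let $\bP_m$ be the orthogonal projection onto the span of the $u_j$ with $j\le m\wedge\rank\bG$. Then
\[
(\W u)_i=e_i^\top\bP_m\W u+\gamma^i_m\Y u .
\]
Suppose that $u\in\ran\bPi$ and $|\W u|\le1$. The square of the first term is at most $(\bP_m)_{ii}$. On $\mathcal G$, by \eqref{eq:G1}, the square of the second is at most $\tau_ma_{im}d(\omega_{im})|u|^2\le CTa_{im}d(\omega_{im})$. Hence, on $\mathcal G$,
\begin{equation}\label{eq:lev}
h_i\le\alpha_i\bigl(1+d(\omega_{im})\bigr),\qquad \alpha_i:=2(\bP_m)_{ii}+2CTa_{im}.
\end{equation}
The weights $\alpha_i$ are deterministic, and $\sum_i\alpha_i\le2m+2CT=O(T)$. For any unit vector $\omega$,
\[
(1+d(\omega))\,\ind{|d_i-1|>\eps}\le3\,\ind{|d_i-1|>\eps}+(1+d(\omega))\,\ind{d(\omega)>2}.
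\]
The expectation of the right side over $\Omega$ is at most $4p$. Therefore $\E[\Sigma_1;\mathcal G]\le CTp$.

\emph{Step 3: the sum $\Sigma_2$.}
We work on $\mathcal G$. The $n$ rows of $\V^\top\Y$ lie in the $n$-dimensional space $\ran\bPi$. So \eqref{eq:G2} gives $|\V^\top\Y u|\ge T^{-9}|u|$, and hence $|\W u|\ge s_nT^{-9}|u|$, for $u\in\ran\bPi$. Since $\tau_n\le ms_n^2+\tau_m$, this and \eqref{eq:G1} yield $\tau_n|u|^2\le CT^{19}|\W u|^2$. As $(\W u)_i^2\le d_i|u|^2$, it follows that
\begin{equation}\label{eq:tauh}
\tau_nh_i\le CT^{19}d_i.
\end{equation}
Next, $\gamma^i-\gamma^i_n$ is a combination of $v_1^\top,\dots,v_n^\top$. By \eqref{eq:G2},
\[
1=|\gamma^i|\le T^9|(\gamma^i-\gamma^i_n)\Y|+|\gamma^i_n|\le T^9\bigl(d_i^{1/2}+|\gamma^i_n\Y|+|\gamma^i_n|\bigr).
\]
Squaring gives $1\le3T^{18}\{d_i+\tau_na_{in}(1+d(\omega_{in}))\}$. If $d_i>0$, multiply this by $h_i/d_i$ and use \eqref{eq:lev} and \eqref{eq:tauh}:
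\[
\frac{h_i}{d_i}\le3T^{18}\alpha_i\bigl(1+d(\omega_{im})\bigr)+CT^{37}a_{in}\bigl(1+d(\omega_{in})\bigr).
\]
The right side no longer contains $1/d_i$. Corollary~\ref{cor:lower} now gives $\E[\Sigma_2;\mathcal G]\le CT^{37}e^{-cT}$.

The lemma follows from \eqref{eq:chi}, \eqref{eq:Gprob} and Markov's inequality for $\Sigma_1$ and $\Sigma_2$.
\end{proof}

It remains to estimate $p(\eps,\Omega)$. We use truncation in the manner of \citet{FN}.

\begin{lem}\label{lem:row}
Fix $\eps\in(0,1/2]$. Under the hypotheses of Theorem~\ref{thm:main}\,{\rm(i)}, there are events $\Omega_T$ with $\Pb(\Omega_T)\to1$ and $T\,p(\eps,\Omega_T)\to0$. Under those of {\rm(ii)}, there are events $\Omega_T$ that almost surely hold for all large $T$ and satisfy $\sum_TT\,p(\eps,\Omega_T)<\infty$.
\end{lem}

\begin{proof}
In this proof the constants may also depend on $\eps$ and on the bounds in \ref{A2}. Use \eqref{eq:split} with $\eta=\eps/18$. For a unit vector $\gamma$ with factor part $\gamma_f$ and noise part $\gamma_\psi$, put
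\[
U=n^{-1/2}|\gamma\Z^0\bPi|,\qquad Q_f=|\gamma_f\F'|^2/T,\qquad Q_\psi=|\gamma_\psi\bPsi'|^2/T.
\]
The coordinates of $\gamma\Z^0$ are i.i.d., with sub-Gaussian norm at most $CH$ and standard deviation $\varsigma\in[1-\eta,1]$. By Proposition~\ref{prop:HW}, $\Pb(|U-\varsigma|>x)\le2e^{-cx^2T}$ for $x>0$. Moreover,
\[
|d(\gamma)^{1/2}-U|\le(2Q_f)^{1/2}+(2Q_\psi)^{1/2}.
\]
If $|U-\varsigma|\le\eta$ and $Q_f,Q_\psi\le2\eta^2$, then $|d(\gamma)^{1/2}-1|\le6\eta$, so $|d(\gamma)-1|\le\eps$. Consequently $(1+d(\gamma))\,\ind{|d(\gamma)-1|>\eps}$ is at most
\[
C\bigl\{(1+U^2)\,\ind{|U-\varsigma|>\eta}+Q_f\,\ind{Q_f>2\eta^2}+Q_\psi\,\ind{Q_\psi>2\eta^2}\bigr\}.
\]
The first term has expectation at most $Ce^{-cT}$. We construct an event $\Omega_T$, not depending on $\gamma$, that handles $Q=Q_\psi$. The same construction with $(f,K,\kappa)$ handles $Q_f$, and we then intersect the two events.

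Let $w_{jt}$ be the entries of $\bPsi'$ and let $w=w_{11}$. This variable inherits the tail or moment condition of $\psi$.

If $\beta=0$, then $N$ is bounded, and we take $\Omega_T=\{\|\bPsi'\|^2\le2\eta^2T\}$. By the strong law of large numbers this event almost surely holds for large $T$, and $Q\le2\eta^2$ on it.

Now let $\beta>0$. Then $\E|w|^s<\infty$ for some $s\in(2,3]$. Write $\gamma_j$ for the coordinates of $\gamma_\psi$, and put $y_t=\sum_j\gamma_jw_{jt}$. Then $Q=T^{-1}\sum_ty_t^2$, and $\E|y_t|^s\le C$ by Rosenthal's inequality. Let $k=\lceil10/(s-2)\rceil\ge10$ and $a=k^{-3}$. We claim that
\begin{equation}\label{eq:FN}
\Pb\Bigl(Q>2\lambda,\ \max_{j,t}\gamma_j^2w_{jt}^2\le a\lambda T\Bigr)\le C(\lambda T)^{-5}\qquad(\lambda\ge\eta^2).
\end{equation}
Put $x=(a\lambda T)^{1/2}$. Apply Proposition~\ref{prop:Bennett} to the variables $\pm\gamma_jw_{jt}\,\ind{\pm\gamma_jw_{jt}\le x}$, whose means are nonpositive. This gives
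\[
\Pb\bigl(|y_t|>kx,\ \max_j|\gamma_jw_{jt}|\le x\bigr)\le2x^{-2k}.
\]
Apply it again to the variables $y_t^2\,\ind{|y_t|\le kx}$, which are bounded by $(kx)^2$. Their means sum to at most $\lambda T=k(kx)^2$, and their second moments sum to at most $CT(kx)^{4-s}$. Hence
\[
\Pb\bigl(Q>2\lambda,\ \max_t|y_t|\le kx\bigr)\le\bigl(CT(kx)^{-s}\bigr)^k\le C(\lambda T)^{-k(s-2)/2}.
\]
Adding $2Tx^{-2k}\le C(\lambda T)^{-9}$ proves \eqref{eq:FN}. We insert it in the identity
\begin{equation}\label{eq:layer}
\E[Q;\{Q>2\eta^2\}\cap\Omega_T]=2\eta^2\,\Pb(Q>2\eta^2,\Omega_T)+2\int_{\eta^2}^\infty\Pb(Q>2\lambda,\Omega_T)\,d\lambda .
\end{equation}

Suppose first that $\beta\le1$ in case (i), or $\beta\le2$ in case (ii). Take
\[
\Omega_T=\Bigl\{\max_{j\le N,\,t\le T}w_{jt}^2\le a\eta^2T\Bigr\}.
\]
By \eqref{eq:FN}, the quantity \eqref{eq:layer} is $O(T^{-5})$. In case (i), $\Pb(\Omega_T^c)\le CT^{1+\beta}\Pb(w^2>a\eta^2T)\to0$. In case (ii), the probability that $\Omega_T$ fails for some $T\in[2^l,2^{l+1})$ is at most $C2^{l(1+\beta)}\Pb(w^2>a\eta^22^l)$. This is summable in $l$, because $\E|w|^{2+2\beta}<\infty$.

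For larger $\beta$, including $\beta=\infty$, let $\Omega_T$ be the whole space. Put $\xi_{jt}=\gamma_j^2w_{jt}^2/(aT)$. By \eqref{eq:FN}, $\Pb(Q>2\lambda)\le C(\lambda T)^{-5}+\sum_{j,t}\Pb(\xi_{jt}>\lambda)$. Since $\sum_j\gamma_j^2\le1$, the quantity \eqref{eq:layer} is at most
\[
CT^{-5}+2\sum_{j,t}\E[\xi_{jt};\xi_{jt}>\eta^2]\le CT^{-5}+\frac2a\,\E[w^2;w^2>a\eta^2T].
\]
In case (i) we have $\Pb(w^2>x)=o(x^{-2})$, so the last expectation is $o(1/T)$. In case (ii), $\sum_TT\,\E[w^2;w^2>a\eta^2T]\le C\,\E w^6<\infty$.
\end{proof}

Parts (i) and (ii) of Theorem~\ref{thm:main} follow from $\delta_T\le\chi_T$, Lemmas~\ref{lem:key} and~\ref{lem:row}, and, for (ii), the Borel--Cantelli lemma.

For (iii), let $\Omega$ be the whole space. Proposition~\ref{prop:HW} gives $\Pb(|d(\gamma)-1|>\eps)\le2e^{-c\eps^2T}$ and $\E\,d(\gamma)^2\le C$, uniformly in unit $\gamma$ and $\eps\le1/2$. By the Cauchy--Schwarz inequality, $p(\eps,\Omega)\le Ce^{-c\eps^2T/2}$. Take $\eps=A\sqrt{\log T/T}$ with a large constant $A$. The bound of Lemma~\ref{lem:key} is then summable in $T$. \qed

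\subsection{Proof of Theorem~\ref{thm:sharp}}

We build a model in which prescribed sample variances appear as ratios of eigenvalues. In this subsection the constants may depend on $\beta$ and on the sequence $(N_T)$. Let $q=\lfloor(N\wedge T)/5\rfloor$, so that $q\ge cT^{\beta\wedge1}$. Let $\hat d_j$ be the squared norm of the $j$th row of $n^{-1/2}\bPsi\bPi$.

\begin{lem}\label{lem:design}
Let $J\subset\{1,\dots,N\}$ have $q$ elements. There is a matrix $\bLam$ with unit rows such that, for $\bL=\mathbf0$, with probability at least $1-T^{-2}$,
\[
\delta_T\ge\max_{j\in J}|\hat d_j^{-1}-1|-1/T .
\]
\end{lem}

\begin{proof}
Let $y_1,\dots,y_q$ be the rows of $n^{-1/2}\bPsi\bPi$ indexed by $J$, and let $y_0,y_1',\dots,y_q'$ be $q+1$ other rows. These $2q+1$ vectors are linearly independent with probability at least $1-2Te^{-cT}$. To see this, condition on all but one of them. Then apply Lemma~\ref{lem:smallball} to the projection onto their orthogonal complement in $\ran\bPi$, which has rank at least $T/2$.

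For $\eta>0$, choose $\bLam$ so that the rows of $\W$ are the $q$ pairs
\[
y_k,\qquad (y_k+\eta^ky_k')/\sqrt{1+\eta^{2k}}\qquad(1\le k\le q),
\]
together with $N-2q$ copies of $y_0$. Fix an outcome with linear independence, and let $\eta\to0$ with $T$ fixed. The denominators change the singular values of $\W$ only by factors $1+o(1)$, so we drop them.

Rotate each pair of rows by $45$ degrees, and merge the copies of $y_0$ by an orthogonal transformation. The nonzero rows of $\W$ become
\[
\sqrt{N-2q}\,y_0;\qquad\sqrt2\,y_k+o(1)\ \ (k\le q);\qquad\frac{\eta^k}{\sqrt2}\,y_k'\ \ (k\le q).
\]
With $b_k=\langle y_k,y_k'\rangle/|y_k|^2$, the same transformation turns the rows of $\D^{-1/2}\W$ into
\[
\sqrt{N-2q}\,\frac{y_0}{|y_0|};\qquad\sqrt2\,\frac{y_k}{|y_k|}+o(1)\ \ (k\le q);\qquad\frac{\eta^k}{\sqrt2}\,\frac{y_k'-b_ky_k+o(1)}{|y_k|}\ \ (k\le q).
\]

Let $l=q+1+k$ with $0\le k\le q$. For either matrix, the product $s_1\cdots s_l$ is the spectral norm of its $l$th compound matrix. The row of the compound that comes from the first $l$ rows has norm of exact order $\eta^{k(k+1)/2}$, and all other rows have smaller order. So $s_1\cdots s_l$ is asymptotic to the volume spanned by the first $l$ rows. Comparing the two volumes,
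\[
\prod_{i\le l}\frac{s_i(\D^{-1/2}\W)}{s_i(\W)}\to\prod_{j=0}^q|y_j|^{-1}\prod_{j=1}^k|y_j|^{-1}.
\]
Dividing consecutive relations gives $\lambda_{q+1+k}(\C)/\lambda_{q+1+k}(\bS)\to|y_k|^{-2}$ for $1\le k\le q$. This convergence holds on the whole event of linear independence. Hence a sufficiently small deterministic $\eta$ has the required property.
\end{proof}

For each $T$ we choose a set $J=J_T$ and use the model of Lemma~\ref{lem:design}. By Chebyshev's inequality, with probability at least $1-qT^{-T}$ every row $j\in J$ of $\bPsi$ has an entry with $|\psi_{js}|\le\sqrt T$. If such a row also has an entry with $|\psi_{jt}|>3\sqrt T$, then $\hat d_j\ge(\psi_{jt}-\psi_{js})^2/(2T)\ge2$. Thus, outside an event of probability at most $2T^{-2}$,
\begin{equation}\label{eq:imp}
\max_{j\in J_T,\,t\le T}|\psi_{jt}|>3\sqrt T\quad\Longrightarrow\quad\delta_T\ge\frac12-\frac1T .
\end{equation}

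(i) The hypothesis and the monotonicity of the tail give $\limsup qT\,\Pb(|\psi|>3\sqrt T)>0$. For any choice of $J_T$, the probability of the premise of \eqref{eq:imp} therefore does not tend to $0$.

(ii) Let $\beta'=\beta\wedge2$, so that $\beta'\le\beta$ and $\beta'\le1+(\beta\wedge1)$. For a small $c>0$ and all large $l$, we can therefore choose the $2^l$ sets $J_T$ with $2^l\le T<2^{l+1}$ so that they cover $\{1,\dots,\lfloor c2^{l\beta'}\rfloor\}$. Let $A_l$ be the event that $\psi_{jt}^2>18\cdot2^l$ for some $j\le c2^{l\beta'}$ and some $t\in(2^{l-1},2^l]$. These events are independent. The hypothesis gives $\sum_l2^{l(1+\beta')}\Pb(\psi^2>18\cdot2^l)=\infty$, and so $\sum_l\Pb(A_l)=\infty$.

Thus, almost surely, infinitely many $A_l$ occur. Each of them implies the premise of \eqref{eq:imp} for some $T\in[2^l,2^{l+1})$. Since \eqref{eq:imp} almost surely holds for all large $T$, the assertion follows.

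(iii) The variables $n\hat d_j$ are independent and $\chi^2_n$-distributed. Let $x^2=\frac12(\beta\wedge1)\log T$. By the Berry--Esseen theorem, $\Pb(\hat d_j>1+x\sqrt{2/n})\ge T^{-(\beta\wedge1)/3}$. The probability that no $j\in J_T$ has this property is at most $\exp(-qT^{-(\beta\wedge1)/3})$, which is summable. Now apply Lemma~\ref{lem:design} and the Borel--Cantelli lemma.

For the assertions on $f$, repeat the construction with $\bL$ and $\F$ in place of $\bLam$ and $\bPsi$. Take $q=\lfloor(K\wedge N\wedge T)/5\rfloor$ and $J_T\subset\{1,\dots,K\}$. \qed

\subsection{Proof of Theorems~\ref{thm:CLFM} and~\ref{thm:BS}}

Here we use the original scale of the data, so $\bDel=(L^2+\sigma^2)\I$. Each $o(1)$ is in probability, and is almost sure under the stronger moment condition.

\begin{proof}[Proof of Theorem~\ref{thm:CLFM}]
Fix $y\in(0,1)$. For large $T$, the columns of $\bPsi$ are among those of the $N\times\lfloor yN\rfloor$ corner of the noise array. Applying Proposition~\ref{prop:BY} and letting $y\downarrow0$, we get $\|N^{-1}\bPsi^\top\bPsi-\I\|\to0$ almost surely.

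Let $\bP_L$ be the orthogonal projection onto the column space of $\bL$. By \eqref{eq:HS} and Lemma~\ref{lem:row}, we have $\hs{\bP_L\bPsi\bPi}^2\le4Kn=o(N)$. This holds with probability tending to $1$, or almost surely for large $T$, according to the moment condition. For $u\in\ran\bPi$, write
\[
(\bL\F+\sigma\bPsi)u=\bL\F u+\sigma(\I-\bP_L)\bPsi u+\sigma\bP_L\bPsi u .
\]
The first two terms are orthogonal. The second has squared norm $(1+o(1))\sigma^2N|u|^2$, and the third has squared norm $o(N)|u|^2$. Hence, uniformly in $u\in\ran\bPi$,
\[
|(\bL\F+\sigma\bPsi)u|^2=(1+o(1))\bigl(|\bL\F u|^2+\sigma^2N|u|^2\bigr).
\]
By the min-max theorem, $\lambda_k(\bS)=(1+o(1))\{s_k(\bL\F\bPi)^2+\sigma^2N\}/n$ uniformly in $k\le n$. The strong law gives $n^{-1}\F\bPi\F^\top\to\I_K$, so $s_k(\bL\F\bPi)^2/n=(1+o(1))s_k(\bL)^2$. Theorem~\ref{thm:main} with $\kappa=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BS}]
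By Theorem~\ref{thm:CLFM}, uniformly in $k\le T-1$,
\[
\frac{\lambda_k(\C)}{\log N}=(1+o(1))\left(\frac{s_k(\bL)^2}{(L^2+\sigma^2)\log N}+\frac{(1-\rho)N}{T\log N}\right).
\]
In case (i), the bracket has lower limit greater than $1$ for $k\le r$, and it tends to $\vartheta<1$ for $k=r+1$. The thresholds $\sum_{j=k}^N1/j$ with $k\le r+1$ are $\log N+O(1)$. So $\BS(\C)=r$.

In case (ii), $\lambda_{T-1}(\C)$ exceeds $1+\log N$, and hence every threshold, while $\lambda_T(\C)=0$. So $\BS(\C)=T-1$.
\end{proof}

\section{Some useful lemmas}\label{sec:lemmas}

We keep the notation of Appendix~\ref{sec:proofs}. The first four statements are known.

\begin{prop}[{\citealp[Theorem~2.1 and Corollary~2.4]{RV13}}]\label{prop:HW}
Let $\xi$ have independent coordinates with mean $0$, variance $1$ and sub-Gaussian norm at most $H$. For every matrix $\A\ne\mathbf0$, every vector $y$ and every $x\ge0$,
\begin{align*}
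\Pb\bigl(\bigl||\A\xi|-\hs{\A}\bigr|>x\bigr)&\le2\exp\bigl(-cx^2/(H^4\|\A\|^2)\bigr),\\
\Pb\bigl(|\A\xi-y|<\hs{\A}/2\bigr)&\le2\exp\bigl(-c\hs{\A}^2/(H^4\|\A\|^2)\bigr),
\end{align*}
where $c>0$ is an absolute constant.
\end{prop}

\begin{prop}[{\citealp[Theorem~1.1]{RV15}}]\label{prop:density}
Let $\xi\in\R^M$ have independent coordinates with densities bounded by $A$, and let $\V\in\R^{M\times n}$ have orthonormal columns. Then the density of $\V^\top\xi$ is at most $(CA)^n$ almost everywhere, where $C$ is an absolute constant.
\end{prop}

\begin{prop}[{Bennett; see \citealp[Theorem~2.9]{BLM}}]\label{prop:Bennett}
Let $\xi_j$ be finitely many independent variables with $\xi_j\le x$ and $\sum_j\E\xi_j^2\le v$, where $x,v>0$. Then for $k\ge3$,
\[
\Pb\Bigl(\sum_j(\xi_j-\E\xi_j)\ge kx\Bigr)\le\Bigl(\frac{ev}{kx^2}\Bigr)^k\le\Bigl(\frac{v}{x^2}\Bigr)^k .
\]
\end{prop}

\begin{prop}[\citealp{BY}]\label{prop:BY}
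Let $\E\psi^4<\infty$ and $y\in(0,1)$. As $N\to\infty$, the largest and the smallest singular value of $N^{-1/2}[\psi_{it}]_{i\le N,\,t\le yN}$ converge almost surely to $1+\sqrt y$ and $1-\sqrt y$.
\end{prop}

The remaining lemmas use only the finite variance of $f$ and $\psi$. A star denotes an independent copy.

\begin{lem}\label{lem:spread}
There are constants $b\ge1$ and $p_0>0$ with the following property. If $\xi$ is a linear combination of entries of $\Z$ and has variance $1$, then
\begin{equation}\label{eq:spread}
\Pb(1\le|\xi-\xi^*|\le b)\ge p_0 .
\end{equation}
\end{lem}

\begin{proof}
Let $\zeta=\xi-\xi^*$, so that $\E\zeta^2=2$. The splitting \eqref{eq:split} with $\eta=1/4$ gives $\zeta=\zeta^0+\zeta'$, where $\E(\zeta^0)^4\le C$ and $\E(\zeta')^2\le1/8$. By the inequalities of Minkowski, H\"older and Chebyshev,
\[
\E[\zeta^2;|\zeta|>b]^{1/2}\le Cb^{-1/2}+8^{-1/2}\le2^{-1/2}
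\]
for a large constant $b$. Hence $2\le1+b^2\,\Pb(1\le|\zeta|\le b)+1/2$, and we may take $p_0=1/(2b^2)$.
\end{proof}

\begin{lem}\label{lem:smallball}
There is $c_1\in(0,1]$ with the following property. If $\xi$ has independent coordinates satisfying \eqref{eq:spread}, then for all $\A\ne\mathbf0$ and all $y$,
\[
\Pb\bigl(|\A\xi-y|\le c_1\hs{\A}\bigr)\le2\exp\bigl(-c_1\hs{\A}^2/\|\A\|^2\bigr).
\]
\end{lem}

\begin{proof}
Let $\zeta=\xi-\xi^*$. The square of the probability in question is at most $\Pb(|\A\zeta|\le2c_1\hs{\A})$. By symmetry we may write $\zeta_j=\epsilon_j|\zeta_j|$ with independent Rademacher signs $\epsilon_j$. Put
\[
J=\{j:1\le|\zeta_j|\le b\},\qquad\B=\A\diag\bigl(|\zeta_j|\,\ind{j\in J}\bigr).
\]
Then $\|\B\|\le b\|\A\|$ and $\hs{\B}^2\ge\sum_j|\A e_j|^2\,\ind{j\in J}$. The summands are independent and lie in $[0,\|\A\|^2]$. By Chernoff's bound, $\hs{\B}^2\ge p_0\hs{\A}^2/2$ except with probability at most $\exp(-p_0\hs{\A}^2/(8\|\A\|^2))$.

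Condition on all $|\zeta_j|$ and on the signs outside $J$. Then $\A\zeta$ is $\B\epsilon$ plus a fixed vector. The second inequality of Proposition~\ref{prop:HW} finishes the proof if $c_1$ is small enough.
\end{proof}

\begin{corol}\label{cor:lower}
Let $c_0=c_1^2/2$. For all unit vectors $\gamma$ and $\omega$,
\[
\E[1+d(\omega);\ d(\gamma)<c_0]\le Ce^{-cT}.
\]
\end{corol}

\begin{proof}
Fix $t$, and let $\A$ be $\bPi$ with its $t$th column removed. Then $\|\A\|\le1$ and $\hs{\A}^2\ge n-1\ge n/2$. Given $z_t$, the vector $(\gamma\Z\bPi)^\top$ is $\A(\gamma z_s)_{s\ne t}$ plus a fixed vector. Lemmas~\ref{lem:spread} and~\ref{lem:smallball} give $\Pb(d(\gamma)<c_0\mid z_t)\le2e^{-c_1n/2}$. Now use $d(\omega)\le n^{-1}\sum_t(\omega z_t)^2$ and $\E(\omega z_t)^2=1$.
\end{proof}

The next lemma takes the place of a net argument. The idea of discretizing with the Hilbert--Schmidt norm instead of the spectral norm comes from \citet{Liv}. Let $B_\varrho\subset\R^n$ be the open ball of radius $\varrho$ about $0$, and let $U_\varrho$ be the open $\varrho$-neighborhood of a set $U$.

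\begin{lem}\label{lem:volume}
Let $\A$ be a random matrix with $n$ columns. Let $U\subset\R^n$ be a nonempty bounded deterministic set, and let $\varrho,h>0$. Then
\[
\Pb\Bigl(\hs{\A}^2\le h^2n,\ \inf_{v\in U}|\A v|\le\varrho h\Bigr)\le2\,\frac{\vol U_\varrho}{\vol B_\varrho}\,\sup_{v\in U_\varrho}\Pb(|\A v|\le3\varrho h).
\]
\end{lem}

\begin{proof}
On the event on the left, choose $v$ in the closure of $U$ with $|\A v|\le\varrho h$. The average of $|\A g|^2$ over $g\in B_\varrho$ is at most $\varrho^2\hs{\A}^2/n\le\varrho^2h^2$. So $|\A(v+g)|\le3\varrho h$ for at least half of the $g\in B_\varrho$. Thus the set $\{v'\in U_\varrho:|\A v'|\le3\varrho h\}$ has volume at least $\frac12\vol B_\varrho$. Take expectations and use Fubini's theorem.
\end{proof}

\begin{lem}\label{lem:tall}
There are $C_0\ge1$ and $c_2>0$ with the following property. Let $\B\ne\mathbf0$ be deterministic, with $M$ columns and $\hs{\B}^2\ge C_0T\|\B\|^2$. Then
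\[
\Pb\Bigl(\hs{\B\Y}^2\le4\hs{\B}^2,\ \min_{u\in\ran\bPi,\,|u|=1}|\B\Z u|\le c_2\hs{\B}\Bigr)\le e^{-T}.
\]
\end{lem}

\begin{proof}
Identify $\ran\bPi$ with $\R^n$, and apply Lemma~\ref{lem:volume} to the restriction of $\B\Z$ to it. Let $U$ be the unit sphere, $h=2\hs{\B}$, $\varrho=c_1/12$ and $c_2=2\varrho$. If $v\in U_\varrho$, then $|v|\ge1/2$, and $\Z v/|v|$ has independent coordinates satisfying \eqref{eq:spread}. By Lemma~\ref{lem:smallball}, $\Pb(|\B\Z v|\le3\varrho h)\le2e^{-c_1C_0T}$. The ratio of volumes is at most $(2/\varrho)^T$, so a large $C_0$ suffices.
\end{proof}

The last lemma concerns an essentially square matrix whose entries are dependent. Its proof follows the division of normal vectors into three classes in \citet{RV08}. The quantity $\theta(\nu)$ below is a variant of the randomized least common denominator of \citet{LTV}. What we need in addition is a bound that is uniform in $M$.

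\begin{lem}\label{lem:square}
Let $\V\in\R^{M\times n}$ be deterministic, with orthonormal columns. Then
\[
\Pb\bigl(\hs{\V^\top\Y}^2\le4n,\ s_n(\V^\top\Y)<T^{-9}\bigr)\le T^{-2}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: reductions.}
Put $y_t=\V^\top z_t\in\R^n$. Fix $y\in\R^n$, and let $\A$ be the $n\times n$ matrix with rows $(y_t-y)^\top$, $t\le n$. We shall prove that, uniformly in $y$,
\begin{equation}\label{eq:sq}
\Pb\bigl(\hs{\A}\le3n,\ s_n(\A)\le n^{-7}\bigr)\le n^{-4}.
\end{equation}
If $\bPi=\I$, the lemma follows by taking $y=0$, since then $\A^\top=\sqrt n\,\V^\top\Y$. In the centered case, let $\A_s$ have the rows $(y_t-y_s)^\top$, $t\ne s$. For every $v\in\R^n$,
\[
\sum_{s=1}^T|\A_sv|^2=2Tn\,|v^\top\V^\top\Y|^2 .
\]
So $\hs{\V^\top\Y}^2\le4n$ implies $\hs{\A_s}\le3n$ for some $s$. Also $s_n(\V^\top\Y)\ge s_n(\A_s)/(\sqrt2\,T)$ for every $s$. The lemma then follows from \eqref{eq:sq} by conditioning on $z_s$ and summing over $s$.

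If $s_n(\A)\le n^{-7}$, some row of $\A$ is within distance $n^{-6}$ of the span of the others. Let $\A'$ consist of the first $n-1$ rows, and let $\nu\in\ker\A'$ be a unit vector chosen measurably from $\A'$. The rows are i.i.d., so it suffices to prove that
\begin{equation}\label{eq:dist}
\Pb\bigl(\hs{\A'}\le3n,\ |\langle y_n-y,\nu\rangle|\le n^{-6}\bigr)\le n^{-5}.
\end{equation}

\emph{Step 2: anti-concentration.}
Let $\zeta=z_1-z_2$, and define
\[
g_j(x)=\E[1-\cos(x\zeta_j)],\qquad\Phi(v)=\Bigl(\sum_{j=1}^Mg_j((\V v)_j)\Bigr)^{1/2}.
\]
Since $1-\cos x=\frac12|1-e^{ix}|^2$, the function $\Phi$ is even and subadditive. Also $\Phi(v)\le|v|$, so $\Phi$ is continuous. The characteristic function of the $j$th coordinate of $z_1$ has squared modulus $1-g_j$. Hence $|\E e^{i\langle y_1,v\rangle}|\le e^{-\Phi(v)^2/2}$.

Put $\varrho=\log n$ and $\theta_0=n^{1/10}$. For a unit vector $\nu$, let
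\[
\theta(\nu)=\inf\{\theta\ge\theta_0:\ \Phi(\theta\nu)\le\varrho\}\in[\theta_0,\infty].
\]
We claim that, for deterministic $\nu$ and $v$, if $\theta_0\le\theta\le\theta(\nu)\wedge n^6$ and $|v-\theta\nu|\le\varrho$, then
\begin{equation}\label{eq:anti}
\E\exp\Bigl(-\frac{\langle y_1-y,v\rangle^2}{2\varrho^2}\Bigr)\le\frac{2\varrho\theta_0}{\theta}.
\end{equation}
Let $G$ be standard normal. Since $e^{-x^2/2}=\E e^{iGx}$, the left side is at most $\E e^{-\Phi(Gv/\varrho)^2/2}$. If $\theta_0/\theta\le x\le1/2$, then $\Phi(xv)\ge\Phi(x\theta\nu)-x\varrho\ge\varrho/2$. So the left side of \eqref{eq:anti} is at most
\[
\Pb(|G|<\varrho\theta_0/\theta)+\Pb(|G|>\varrho/2)+e^{-\varrho^2/8}\le\varrho\theta_0/\theta+2e^{-\varrho^2/8}.
\]
As $e^{-\varrho^2/8}=o(n^{-6})$, the claim follows.

Now condition on $\A'$, and suppose that its normal vector satisfies $\theta(\nu)\ge n^6$. Apply \eqref{eq:anti} with $\theta=n^6$ and $v=\theta\nu$. The conditional probability of $|\langle y_n-y,\nu\rangle|\le n^{-6}$ is then at most $4\varrho\theta_0n^{-6}\le n^{-5}/2$. To obtain \eqref{eq:dist}, it remains to prove that
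\begin{equation}\label{eq:struct}
\Pb\bigl(\hs{\A'}\le3n,\ \ker\A'\text{ contains a unit }\nu\text{ with }\theta(\nu)\le n^6\bigr)\le e^{-cn}.
\end{equation}
We do this with Lemma~\ref{lem:volume}, taking $h=3\sqrt n$.

\emph{Step 3: the range $\theta(\nu)\le n^{1/5}$.}
Let $U$ be the set of unit vectors in this range. For $\nu\in U$, put $w=\V\nu$ and $J=\{j:|w_j|>1/(bn^{1/5})\}$. By \eqref{eq:spread}, $g_j(x)\ge p_0x^2/3$ for $|x|\le1/b$. Since $\Phi(\theta(\nu)\nu)\le\varrho$, we get
\[
\sum_{j\notin J}w_j^2\le\frac{3\varrho^2}{p_0\theta_0^2}=:\eta_n^2,\qquad\eta_n\to0 .
\]
Hence $\nu=\V^\top w$ is within $\eta_n$ of the unit ball of $\operatorname{span}\{\V^\top e_j:j\in J\}$.

The set $J$ has at most $b^2n^{2/5}$ elements. Because $|w_j|\le|\V^\top e_j|$, it lies in the deterministic set $\{j:|\V^\top e_j|>1/(bn^{1/5})\}$, which has at most $b^2n^{7/5}$ elements. So there are only $e^{o(n)}$ possible sets $J$, whatever $M$ is. Each of the corresponding unit balls is covered by $(3/\eta_n)^{|J|}=e^{o(n)}$ balls of radius $\eta_n$. Thus $U$ is covered by $e^{o(n)}$ balls of radius $2\eta_n$. For the constant radius $\varrho_0=c_1/20$, this gives
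\[
\vol U_{\varrho_0}/\vol B_{\varrho_0}\le e^{o(n)}(1+2\eta_n/\varrho_0)^n=e^{o(n)}.
\]
If $v\in U_{\varrho_0}$, then $|v|\ge1/2$. Up to a fixed shift, $\A'v/|v|$ has independent coordinates satisfying \eqref{eq:spread}. Lemma~\ref{lem:smallball} with the identity matrix gives $\Pb(|\A'v|\le9\varrho_0\sqrt n)\le2e^{-c_1(n-1)}$. By Lemma~\ref{lem:volume}, this range contributes at most $e^{-cn}$ to \eqref{eq:struct}.

\emph{Step 4: the range $n^{1/5}\le\theta(\nu)\le n^6$.}
Fix $R\in[n^{1/5},n^6]$, and let
\[
U=\{\theta(\nu)\nu:\ |\nu|=1,\ R\le\theta(\nu)\le(2R)\wedge n^6\}.
\]
Then $U_\varrho\subset\{v:|v|\le3R,\ \Phi(v)\le2\varrho\}$. To bound the volume of this set, put $k=n/\varrho^2$ and $\tau=\sqrt n/R$. Let $\xi_1,\dots,\xi_M$ be independent, with characteristic functions $\exp(-kg_j(x)-\tau^2x^2/2)$. Such a variable is the sum of a compound Poisson variable, with rate $k$ and jumps distributed as $\zeta_j$, and an independent normal variable.

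By Fourier inversion, \eqref{eq:spread} and Jensen's inequality, the density of $\xi_j$ is at most
\[
\sup_{1\le a\le b}\frac1{2\pi}\int_\R\exp\bigl(-kp_0(1-\cos ax)-\tau^2x^2/2\bigr)\,dx\le\frac{C}{\sqrt k}\Bigl(1+\frac1\tau\Bigr).
\]
For the last inequality, split $\R$ into periods of $\cos ax$. The integral of the periodic factor over one period is at most $C/\sqrt k$. The maxima of the Gaussian factor over the periods sum to at most $C(1+1/\tau)$.

The vector $\V^\top\xi$ has the integrable characteristic function $\exp(-k\Phi(v)^2-\tau^2|v|^2/2)$, so its density is continuous. Evaluate this density at $0$ and apply Proposition~\ref{prop:density}:
\[
\int_{\R^n}e^{-k\Phi(v)^2-\tau^2|v|^2/2}\,dv\le\Bigl(\frac{C\varrho}{\sqrt n}\Bigl(1+\frac{R}{\sqrt n}\Bigr)\Bigr)^n .
\]
The integrand is at least $e^{-9n}$ on $U_\varrho$, and $\vol B_\varrho\ge(2\varrho/\sqrt n)^n$. Therefore
\[
\vol U_\varrho/\vol B_\varrho\le\bigl(C(1+R/\sqrt n)\bigr)^n .
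\]
For $v\in U_\varrho$, Markov's inequality, the independence of the rows and \eqref{eq:anti} give
\[
\Pb(|\A'v|\le9\varrho\sqrt n)\le e^{81n/2}\,(2\varrho\theta_0/R)^{n-1}.
\]
By Lemma~\ref{lem:volume}, the probability that $\hs{\A'}\le3n$ and $\ker\A'$ meets $U$ is at most
\[
2R\Bigl(C\varrho\theta_0\Bigl(\frac1R+\frac1{\sqrt n}\Bigr)\Bigr)^n\le2n^6\bigl(Cn^{-1/10}\log n\bigr)^n\le e^{-n}.
\]
Summing over $O(\log n)$ dyadic values of $R$ completes the proof of \eqref{eq:struct}, and hence of the lemma.
\end{proof}

\end{document}
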